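# PERSEUS: Certifying Adaptively Developed LLMs with a Near-Optimal Number of Labels

Claude

*Autonomous unpublished manuscript*

## Abstract

How many labels does it take to keep certifying models that are built in response to earlier scores? For one model, surrogate predictions and non-uniform sampling save labels. For a sequence of models, new sampling multiplies the cost, while reusing the sample can destroy coverage. We show that a single evaluator, **PERSEUS**, can keep both the savings and the coverage. It returns simultaneously valid confidence intervals (CIs) for $k$ adaptively chosen models on a pool of $N$ items, even if the developer knows every label. We compare it with the best certified evaluator that is told in advance which models will be submitted and how many errors the surrogate makes. At every round, PERSEUS has bought at most $\mathrm{polylog}(N,k)$ times the labels that this evaluator needs for intervals of half the width. For example, if losses are bounded and the surrogate has unknown error rate $\mu$, then $\widetilde O(\mu/\epsilon^2+1/\epsilon)$ labels in total certify all the models to precision $\epsilon$. The proof simulates independent Gaussian measurements from one hidden sample, whose sampling rates learn where the surrogate fails. Hiding the sample is necessary: revealing it can multiply the cost by $k$.

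## 1 Introduction

Certifiable evaluation reports a CI for a model's risk on a fixed pool while buying few labels. CELEUS, by Zhou, Ye, Chen, Li and Liu [1], predicts the missing losses with a surrogate and corrects the predictions by unequal-probability sampling. Its authors prove anytime-valid coverage and identify the sampling rule that minimizes one-step variance. They note that this does not establish optimality of the total number of labels.

Their analysis also concerns one model fixed before sampling. In practice, a pool serves a whole development process. The developer inspects a score, changes the model, and then asks for another score, a comparison, or a breakdown by subject. This creates three difficulties:

- The best sampling probabilities depend on models that do not yet exist.
- They also depend on where the surrogate is wrong.
- Later models depend on the sample through earlier scores.

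Adaptive data analysis addresses the third difficulty [7, 8, 10, 11]. Its worst-case sample bounds are necessarily at least of order $\epsilon^{-2}$, and so do not capture the savings that motivate active evaluation. We prove that all three difficulties together cost only logarithmic factors, for every sequence of models that can arise.

**Key Idea.** We first design an ideal evaluator that takes independent Gaussian measurements of the surrogate's errors and never measures any one direction heavily. We then simulate it, within negligible total variation distance, from a hidden sample. Up to that distance, the law of the published scores does not depend on the sampling rates. The rates can therefore be adapted to the surrogate's errors without giving the developer anything to exploit.

**Technical Contributions.** Our main result, Thm. 4, bounds the number of labels by a polylogarithmic multiple of the optimum in hindsight. The comparison covers every certified evaluator, with any adaptive sampling rule, estimator and stopping rule. It combines a simulation theorem (Thm. 1), an upper bound in terms of an explicit design problem (Thm. 2), and a matching lower bound (Thm. 3). Losses need no common bound, so cross-entropy needs no clipping. Thm. 5 shows that the sample must be hidden. App. A discusses earlier work and the sources of our techniques.

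## 2 Certifying a Sequence of Models: Setup and Overview

The pool has $N\ge2$ items with fixed labels $y\in\{0,1\}^N$. Remark 1 treats more classes. A surrogate supplies predicted labels $\hat y$. Put
$$r_j=\mathbf 1\{y_j\ne\hat y_j\},\qquad m=\sum_j r_j .$$
We call item $j$ an *error* if $r_j=1$. The evaluator learns $r_j$ by buying label $j$, and it is not told $m$.

In round $t\le k$, the developer submits a *request*: a table of real losses $\ell_t(j,0),\ell_t(j,1)$ and a precision $\epsilon_t>0$. The table is computed from model outputs on the pool, which are treated as available, as in [1]. The evaluator returns an interval $\hat R_t\pm\epsilon_t$ for
$$R_N(\ell_t)=\frac1N\sum_j\ell_t(j,y_j).$$
A request may depend on $y$, on all earlier intervals and on the developer's own randomness. In particular, the developer may refine an interval by repeating a table with a smaller $\epsilon_t$. The evaluator's randomness and purchases are hidden.

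**Definition 1 (optimal cost in hindsight).** Fix the first $t$ requests and the number $m$. Consider all randomized, adaptive evaluators that receive these in advance and satisfy
$$\mathbb P\big(|\hat R_s-R_N(\ell_s)|\le\epsilon_s/2\big)\ge0.9$$
for each $s\le t$ and every label vector. The cost of such an evaluator is its largest expected number of labels over label vectors with at most $m$ errors. $\mathrm{OPT}_t$ is the infimum of this cost.

Coverage is required even if the surrogate fails, since otherwise the interval would not be a certificate. The maximum over label vectors excludes evaluators that guess $y$ and merely verify the guess [13].

We normalize each request by setting
$$f_t(j)=\frac{\ell_t(j,1-\hat y_j)-\ell_t(j,\hat y_j)}{N\epsilon_t}.$$
Then $R_N(\ell_t)=N^{-1}\sum_j\ell_t(j,\hat y_j)+\epsilon_t\langle f_t,r\rangle$. The task is to estimate $\langle f_t,r\rangle$ within $1$.

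**Definition 2 (design cost).** Let $C_1=1600^2+1$. A vector $\pi\in[0,\infty)^N$ is *$\eta$-feasible* for $f$ if
$$\sum_{j:\ \pi_j<\min\{1,|f_j|\}}|f_j|\le1 \tag{1}$$
and, for every $p\in(0,1]$,
$$\sum_{j:\ \pi_j\le p,\ |f_j|\le p}f_j^2\le C_1\max\{p,\eta\}. \tag{2}$$
Let $\mathcal D_t$ be the infimum of $m\eta+\sum_j\pi_j$ over $\eta>0$ and vectors $\pi$ that are $\eta$-feasible for all of $f_1,\dots,f_t$.

Informally, $\pi$ is sampling effort allocated without labels, and $\eta$ is additional effort per error.

**Conventions.** For a significance level $\alpha\in(0,1)$, let $\Lambda=\lceil C_0\log(2Nk/\alpha)\rceil$. The letter $c$ denotes absolute constants that do not depend on $C_0$. We write $X\lesssim Y$ for $X\le\Lambda^cY$. A quantity is *polynomial* if it is at most $(Nk\Lambda)^c$. An event holds *with high probability* (w.h.p.) if it fails with probability at most a polynomial times $e^{-\Lambda}$. We choose $C_0$ last, so that the total failure probability is at most $\alpha$ and the binary logarithm of each polynomial quantity below is at most $\Lambda/4$. Unmarked norms are Euclidean or operator norms.

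## 3 The PERSEUS Evaluation Method

We first describe one *run*, which has a parameter $\eta$. Set
$$L=\lceil\log_2N\rceil+1,\qquad p_0=2^{1-L},\qquad \zeta_p=\max\{p,\eta\},$$
$$b=\frac1{4L(2L+1)(\Lambda+5)},\qquad \kappa=\log_2\frac{2N^2}{b},\qquad K=\Big(\frac{32C_1\Lambda}{b}\Big)^2 .$$

**Checks.** A *check* has an unknown value $d$, a unit $a>0$ and an offset $o\ge0$. It draws $E\sim\mathrm{Exp}(1)$ and sets
$$\theta=o+(\Lambda+4-E)a .$$
A *screen* provides a preliminary estimate $\hat d$. If $|\hat d|>\theta-2a$, the check is *forwarded* and a second estimate $\tilde d$, the *reading*, is taken. The check *fires* if it is forwarded and $|\tilde d|>\theta$. The caller learns only whether it fired and, if so, the reading.

**Splitting a request.** Each item has a level $p_j\in\{p_0,2p_0,\dots,1\}$, initially $p_0$. It also has an energy, which starts at zero and is reset when its level changes. To *charge* a vector $x$ supported on level $p$, add $x_j^2$ to each item's energy, and move to level $2p$ the items whose energy is now at least $Kp^2$.

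**Algorithm 1: answering a request $f$.**

1. Let $A=\{j:p_j<\min\{1,|f_j|\}\}$. If $\sum_A|f_j|>3/2$, move each $j\in A$ to the smallest level that is at least $\min\{1,|f_j|\}$, and set $A=\varnothing$.
2. For $p=p_0,\dots,1/2$ in increasing order, let $x$ be the restriction of $f$ to $\{j\notin A:p_j=p\}$. While $\|x\|^2>2C_1\zeta_p$, charge $x$ and recompute it. Then give $x$ to the tracker of level $p$, which estimates $\langle x,r\rangle$.
3. Buy the labels at level $1$. Return the sum of their exact contribution, the trackers' estimates and $\frac12\sum_Af_j$.
4. For each tracker whose depth-0 check fired, charge the vector it received.

Every vector given to the tracker of level $p$ satisfies
$$\|x\|_\infty\le p,\qquad\|x\|^2\le2C_1\zeta_p. \tag{3}$$

**Trackers.** A tracker keeps subspaces $V_0\supseteq\dots\supseteq V_L$ of $\mathbb R^N$, initially zero, with orthogonal projections $P_i$. The space $V_L$ stays zero. On input $x$ it writes
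$$x=u_0+\dots+u_L,\qquad u_0=x-P_0x,\qquad u_i=(P_{i-1}-P_i)x .$$
It handles the depths $i=L,\dots,0$ in that order. If $u_i=0$, it sets $a_i=0$. Otherwise it forms a guess $g_i$ and checks the value $d=\langle u_i,r\rangle-g_i$ with unit $b$. It sets $a_i=g_i+\tilde d$ if the check fires, and $a_i=g_i$ if not. Its estimate is $\sum_ia_i$.

When a check at depth $i<L$ fires, the tracker *adopts* $u_i$ with probability $1/(4\kappa)$, replacing $V_i$ by $V_i+\mathbb Ru_i$. The guesses are formed and updated as follows.

- *Depth $i\ge1$.* The offset is $0$. Let $\bar u_i\in\mathbb R^N$ list the coordinates of $u_i$ in the orthonormal basis of $V_{i-1}$ given by its normalized adopted vectors, padded with zeros. Keep a convex body, initially $[-2N,2N]^N$. The guess is the median of $\langle\bar u_i,w\rangle$ for $w$ uniform on this body. On firing, retain the half on which $\operatorname{sign}(\tilde d)(\langle\bar u_i,w\rangle-g_i)\ge0$.
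- *Depth $0$.* The offset is $L(\Lambda+5)b$. Keep a vector $\gamma$ with all entries initially $e^{-\Lambda}$, and guess $g_0=\langle x,\gamma\rangle-\sum_{i\ge1}a_i$. On firing, multiply each $\gamma_j$ by $1+\lambda\operatorname{sign}(\tilde d)x_j$, where $\lambda=1/(2\sqrt Kp)$.

**Buying labels.** Each tracker has its own screen and its own reader, specified in App. B. The screen is an inverse-probability-weighted estimator. The reader simulates fresh Gaussian noise from a reused sample. Both raise their sampling rates where errors would make the variance too large.

**Overall procedure.** Let the budget $n$ range over the powers of two below $N$, in increasing order. For each budget, let $\eta$ range over the powers of two in $[1/N,2N]$. For each pair, PERSEUS starts an independent run and uses it until it needs more than $n$ labels. The pending request then passes to the next run. If all runs are exhausted, PERSEUS buys every label.

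## 4 Theoretical Analysis

All proofs are in App. C.

**Independent noise from a reused sample.** Let $Z$ be a finite set with weights $\nu(z)>0$. Let the multiset $S$ contain independent $\mathrm{Poisson}(\nu(z))$ numbers of copies of each $z$. A client, which does not see $S$, chooses functions $v_1,\dots,v_M:Z\to\mathbb R$, each after seeing the answers to the earlier ones. Write $v(z)=(v_t(z))_{t\le M}$.

**Theorem 1.** Suppose that the client's functions always satisfy
$$\max_z\|v(z)\|^2\le\frac1{32\Lambda^2},\qquad\Big\|\sum_z\nu(z)v(z)v(z)^\top\Big\|\le\frac1{160\Lambda}. \tag{4}$$
The simulator of App. B evaluates these functions only on $S$. Its transcript is within total variation distance $7M^2(1+\nu(Z))e^{-\Lambda}$ of the transcript with answers $\sum_z\nu(z)v_t(z)+\xi_t$, where the $\xi_t$ are independent standard normal variables.

**Coverage and label cost.** The trackers and sampling rates are arranged so that (4) can be met at low cost.

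**Theorem 2.** For every label vector and every developer, with probability at least $1-\alpha$, the following holds for all $t\le k$. We have $|\hat R_t-R_N(\ell_t)|\le\epsilon_t$, and PERSEUS has bought at most $\Lambda^c(1+\mathcal D_t)$ labels by the end of round $t$.

**A lower bound for all evaluators.** Every certified evaluator yields a feasible design.

**Theorem 3.** For all requests and every $m$, we have $\mathcal D_t\le10^5(1+\mathrm{OPT}_t)$.

**Optimality for every sequence.** Theorem 3 is deterministic, so it applies to whichever requests occur. Combining it with Theorem 2 gives the main result.

**Theorem 4.** There are absolute constants $C,c$ with the following property. For every pool, surrogate, label vector and developer, with probability at least $1-\alpha$, simultaneously for all $t\le k$,
$$|\hat R_t-R_N(\ell_t)|\le\epsilon_t$$
and
$$\#\{\text{labels bought in rounds }1,\dots,t\}\le C\log^c(2Nk/\alpha)\,(1+\mathrm{OPT}_t).$$

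**Remark 1 (more classes).** Suppose there are $Q+1$ possible labels. For each item, number the $Q$ alternatives to $\hat y_j$. The risk is affine in the $Q$ corresponding indicator vectors. Run PERSEUS on each, with precision $\epsilon_t/Q$ and significance level $\alpha/Q$. Each binary problem is a restriction of the original one and has at most $m$ errors. Theorem 4 thus holds with an extra factor $Q$, with $\alpha/Q$ in place of $\alpha$, and with $\epsilon_s/(2Q)$ in Definition 1.

**The sample must be hidden.** For losses in $[-1,1]$ and common precision $\epsilon$, uniform sampling gives $\mathrm{OPT}_k=O(\epsilon^{-2})$.

**Theorem 5.** Let $\epsilon\le1/16$ and $N\ge400/\epsilon^2$, and suppose that the developer sees which items have been labeled. Any evaluator with simultaneous coverage $0.9$ buys $\Omega(\min\{N,k/\epsilon^2\})$ labels in expectation, for some label vector and some developer with losses in $[-1,1]$ and precision $\epsilon$.

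## 5 Examples

Let $\mu=m/N$. Suppose that model losses lie in $[0,1]$ and all precisions equal $\epsilon$. Each row below gives a feasible design and the resulting bound from Theorem 2, for all $k$ adaptive requests together.

| Requests | $\pi_j$ | $\eta$ | Total labels, up to logarithms |
|---|---|---|---|
| Overall risks | $1/(N\epsilon)$ | $1/(N\epsilon^2)$ | $1+1/\epsilon+\mu/\epsilon^2$ |
| Risks on any of $G$ equal, disjoint subjects | $G/(N\epsilon)$ | $G/(N\epsilon^2)$ | $1+G/\epsilon+G\mu/\epsilon^2$ |
| Differences of models that agree outside one set of $\delta N$ items | $2/(N\epsilon)$ on that set, $0$ elsewhere | $4\delta/(N\epsilon^2)$ | $1+\delta/\epsilon+\delta\mu/\epsilon^2$ |

In every row $\pi_j\ge|f_t(j)|$ and $\|f_t\|^2\le\eta$, which gives (1) and (2). PERSEUS is not told which row applies, nor the values of $\mu$, $G$ or $\delta$. The second bound holds even if all errors lie in a few unknown subjects.

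## 6 Conclusion

Up to logarithms and a factor of two in precision, nothing is gained by knowing the future models or the surrogate's error count. Adaptive development likewise costs only logarithms, provided that the sample stays hidden. App. D lists the limits of these conclusions.

## A Additional discussions

### A.1 Related work

**Active evaluation of a fixed pool.** CELEUS [1], weighted audits [2] and prediction-powered active testing [3] derive sampling rules from one-step objectives. Wu et al. [4] give asymptotic intervals under adaptive sampling without replacement. Lower bounds are known for uniform sampling [5] and for no-regression tests of a model update [6]. To our knowledge, the characterization in Theorems 2 and 3 is new even when all requests are fixed in advance.

**Adaptive data analysis.** On a universe $\mathcal U$, differential privacy answers $k$ adaptive queries from $\widetilde O(\min\{\sqrt k/\epsilon^2,\sqrt{\log|\mathcal U|}\log k/\epsilon^3\})$ i.i.d. samples [8, 9]. Lyu and Talwar [10] show that the second rate is nearly tight for mechanisms that must also be accurate on their sample. Gribelyuk et al. [11] take up the question of whether $\widetilde O(\min\{\sqrt k,\sqrt{\log|\mathcal U|}\}/\epsilon+\epsilon^{-2})$ samples suffice without that requirement.

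These are worst-case bounds for passive sampling. Theorem 2 includes the worst-case rate $\widetilde O(\epsilon^{-2})$ on a pool, for which we claim no priority. Our contribution is to match the best active, surrogate-assisted evaluator on every realized sequence.

### A.2 Comparison with closely related methods

Guessing an answer and checking it against a noisy threshold comes from private query release [9, 12]. Paying for near misses with actual firings follows target charging [14]. The rate controller's treatment of items after a firing is close to [15].

The depth-0 update is Prod [19], and the other depths use classical halving. Growing a subspace to control residuals resembles online PCA [20]. The reader's matrix scores are inspired by robust mean estimation [21], and its dyadic argument is that of Rademacher and Menshov.

For Gaussian data, completing the noise to obtain independent measurements is data fission [17]. An online Cholesky construction appears in [16]. Chen et al. [18] shift a Gaussian by an unknown mean through random tilting. Theorem 1 instead tilts one multiplier per sampled point, which lets it run online on non-Gaussian data. Theorem 3 is in the spirit of the Godambe–Joshi bound [22], without an unbiasedness assumption.

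## B End-to-end implementation of PERSEUS

Let $H=\Lambda^c$ for a sufficiently large $c$. To *sample item $j$ at intensity $\iota$* is to draw a $\mathrm{Poisson}(\iota)$ count and buy label $j$ if the count is positive. Counts are generated when first needed. The *expenditure* of a component is the sum of the intensities of its generated counts. Different components use independent randomness.

**Rate controller.** A controller keeps nondecreasing rates $\rho_j$, which are powers of two and start at $p_0$. Its caller sees only these rates. A call supplies floors $\phi_j\ge0$ and scores $0\le s_j\le\phi_j^2$.

The controller first raises each $\rho_j$, if necessary, to the smallest power of two that is at least $\phi_j$. It then goes through the powers of two $\rho\in[p_0,\|s\|_1]$ in increasing order. For each power of two $\vartheta\in[\rho/N,\rho^2]$ it forms
$$D=\{j:\rho_j=\rho,\ \vartheta/2<s_j\le\vartheta\}$$
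and makes a check with unit $1$, offset $0$ and value
$$d=\min\Big\{\Lambda+6,\ \frac\vartheta\rho\sum_{j\in D}r_j\Big\}.$$
Both the screen and the reading equal $\min\{\Lambda+6,\ \vartheta(H\rho^2)^{-1}\sum_Dr_jn_j\}$, for counts $n_j$ of intensity $H\rho$. The screen reuses one count for each pair $(j,\rho)$. A reading uses fresh counts. If the check fires, the rates on $D$ are doubled.

**A tracker's screen.** To estimate $\langle u,r\rangle$, the screen calls its own controller with $\phi_j=|u(j)|$ and $s_j=u(j)^2$. It returns
$$\sum_j\frac{r_ju(j)\,n_{j,\rho_j}}{H\rho_j},$$
where $n_{j,\rho}$ is a reused count of intensity $H\rho$, independent of the controller. Subtracting the guess gives $\hat d$.

**A tracker's reader.** Let $u^1,u^2,\dots$ be the vectors of the tracker's forwarded checks. On receiving $u^l$, the reader calls its own controller with zero scores and floors $\phi_j=(\sum_{i\le l}u^i(j)^2)^{1/2}$.

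It then considers each dyadic interval $I=\{a2^h+1,\dots,(a+1)2^h\}$ that ends at $l$. With $z_j=(u^i(j))_{i\in I}$, it repeats the following steps $\Lambda^2$ times.

1. Draw fresh counts $n_j$ of intensity $H\|z_j\|^2/\rho_j$, and form
$$G=\mathrm{Id}+\frac1H\sum_{j:z_j\ne0}r_jn_j\frac{z_jz_j^\top}{\|z_j\|^2}.$$
2. Call the controller with the same floors and with $s_j=z_j^\top G^{\Lambda-1}z_j/\operatorname{tr}G^{\Lambda-1}$.

Let $\rho^l$ be the resulting rates, and put $\sigma=b/\sqrt{2\Lambda}$. The reader has one simulator, on the set $Z$ of pairs $(j,\rho)$ of an item and a possible rate, with $\nu(j,\rho)=H\rho$. It submits
$$v_l(j,\rho)=\frac{r_ju^l(j)}{\sigma H\rho}\,\mathbf 1\{\rho=\rho_j^l\}. \tag{5}$$
Note that $\sum_z\nu(z)v_l(z)=\langle u^l,r\rangle/\sigma$. The reading is $\sigma$ times the answer, minus the guess. All numbers of calls, scores, floors and rates are polynomial, and hence so is $\nu(Z)$.

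**Simulator.** Put $\tau=\sqrt{8\Lambda}$ and
$$\omega(x)=1+\max\{-\tfrac12,\min\{\tfrac12,x/\tau\}\}.$$
Give each point $z$ of $S$ an independent multiplier $X_z$ with density $\omega$ relative to $\mathcal N(0,1)$. Draw $\xi\sim\mathcal N(0,\mathrm{Id}_M)$. In round $t$, set
$$w_t(z)=\tau\,(v_1(z),\dots,v_t(z))^\top,\qquad\Gamma_t(S)=\sum_{z\in S}w_t(z)w_t(z)^\top .$$
Abort if $\|\Gamma_t(S)\|\ge1$. Otherwise let $c_t\in\mathbb R^M$ be the last row of the lower Cholesky factor of $\mathrm{Id}-\Gamma_t(S)$, padded with zeros, and answer
$$A_t=\tau\sum_{z\in S}v_t(z)X_z+\langle c_t,\xi\rangle .$$

## C Detailed Proofs

### C.1 Standard tools

We use Ville's inequality, Pinsker's inequality and the following facts.

- **Bernstein** ([23], passing from Bernoulli sums to their Poisson limit). Let $n_j\sim\mathrm{Poisson}(\iota_j)$ be independent. Let $Y_j$ be symmetric $d\times d$ matrices with $\|Y_j\|\le R$ and $\|\sum\iota_jY_j^2\|\le V$. Then
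$$\mathbb P\Big(\Big\|\sum_j(n_j-\iota_j)Y_j\Big\|>x\Big)\le2d\exp\Big(\frac{-x^2}{2V+2Rx/3}\Big).$$
- **Lieb** [23]. For symmetric $Y$ fixed and $X$ random, $\mathbb E\operatorname{tr}e^{Y+X}\le\operatorname{tr}e^{Y+\log\mathbb Ee^X}$.
- **Mecke** [24]. $\mathbb E\sum_{z\in S}F(z,S)=\sum_z\nu(z)\,\mathbb EF(z,S+z)$.
- **Stein** [25]. For measurable $\Psi:\mathbb R\to[0,1]$, $\mu_0\in\mathbb R$ and $\xi_0\sim\mathcal N(0,1)$, the equation $h'(a)-(a-\mu_0)h(a)=\Psi(a)-\mathbb E\Psi(\mu_0+\xi_0)$ has a Lipschitz solution with $|h|\le2$.
- **Gaussian conditioning.** Observe linear functionals of a standard Gaussian vector, each chosen from the earlier values. Given these values, the component orthogonal to the chosen directions is still standard Gaussian. In particular, the conditional law of the next value depends on the directions only through their Gram matrix. This follows by induction.

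### C.2 Proof of Theorem 1

Condition on the client's randomness. Let $\mathcal G_t(S)$ be the event that $\|\Gamma_s(S)\|<1$ for all $s\le t$. Given $S$, it is determined by $A_1,\dots,A_{t-1}$, and $\mathcal G_t(S+z)\subseteq\mathcal G_t(S)$. On this event the vectors
$$e_s=\big((\tau v_s(z))_{z\in S},\,c_s\big),\qquad s\le t,$$
are orthonormal, and $A_s=\langle e_s,(X,\xi)\rangle$.

**Step 1: An untilted point is invisible.** Write $\mathbb P_S$ for the simulator's law given $S$. Write $\mathbb P_{S,z}$ for its law on $S+z$ when the added point has a standard normal multiplier. Then $\mathbb P_{S+z}$ has density $\omega(X_z)\le3/2$ relative to $\mathbb P_{S,z}$. Moreover, for functions $\Psi$ of $A_1,\dots,A_t$,
$$\mathbb E_{S,z}[\Psi;\mathcal G_t(S+z)]=\mathbb E_S[\Psi;\mathcal G_t(S+z)]. \tag{6}$$
To see this, condition on the multipliers of $S$ and subtract their contribution from each answer. Under either law, what remains is a sequence of adaptively chosen functionals of a standard Gaussian vector. In both cases the Gram matrix is $\mathrm{Id}-\Gamma_t(S)$. Gaussian conditioning gives (6).

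**Step 2: The simulator stays far from aborting.** For a symmetric matrix $Y$ and a vector $x\neq0$,
$$x^\top e^{Y+xx^\top}x\le e^{\|x\|^2}x^\top e^Yx. \tag{7}$$
Indeed, let $F(s)=x^\top e^{sY}x$ and $J(s)=x^\top e^{s(Y+xx^\top)}x$. Duhamel's formula gives
$$J(s)=F(s)+\int_0^sF(s-a)J(a)\,da.$$
Chebyshev's association inequality, applied to the spectral measure of $Y$, gives $F(s-a)F(a)\le\|x\|^2F(s)$. Gronwall's inequality for $J/F$ proves (7).

Put $\beta=4\Lambda$. By (4), $\beta\|w_t(z)\|^2\le1$ and $\sum_z\nu(z)w_t(z)w_t(z)^\top\preceq\mathrm{Id}/20$. Apply Mecke's formula, the density bound, (6) and (7), in that order:
$$\begin{aligned}
\mathbb E\big[\operatorname{tr}(\Gamma_te^{\beta\Gamma_t});\mathcal G_{t-1}\big]
&\le\frac{3e}2\sum_z\nu(z)\,\mathbb E\big[w_t(z)^\top e^{\beta\Gamma_t}w_t(z);\mathcal G_{t-1}\big]\\
&\le\frac14\,\mathbb E\big[\operatorname{tr}e^{\beta\Gamma_t};\mathcal G_{t-1}\big].
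\end{aligned}$$
The expectations are finite because $\beta\|\Gamma_t\|\le|S|$. The function $(x-\frac14)e^{\beta x}$ is at least $-\frac14e^{\beta/4}$ for $x\ge0$, and at least $\frac14e^{\beta/2}$ for $x\ge\frac12$. Summing it over the eigenvalues of $\Gamma_t$ gives
$$\mathbb P\big(\mathcal G_{t-1},\ \|\Gamma_t\|\ge\tfrac12\big)\le Me^{-\Lambda}. \tag{8}$$

**Step 3: A Stein identity.** Let $h$ be Lipschitz with $|h|\le2$, possibly depending on $A_1,\dots,A_{t-1}$. Given $S$, the vector $(X,\xi)$ has density $\Omega=\prod_{z\in S}\omega(X_z)$ relative to a standard Gaussian, and
$$\partial_{e_t}\Omega=\sum_{z\in S}v_t(z)\mathbf 1\{|X_z|<\tau/2\}\prod_{z'\ne z}\omega(X_{z'}).$$
Under that Gaussian, condition on the earlier answers and integrate by parts along $e_t$. Averaging over $S$ with Mecke's formula yields
$$\mathbb E[A_th(A_t)-h'(A_t);\mathcal G_t]=\sum_z\nu(z)\,\mathbb E\,\mathbb E_{S,z}\big[h(A_t)v_t(z)\mathbf 1\{|X_z|<\tau/2\};\mathcal G_t(S+z)\big].$$
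Removing the indicator changes the right side by at most $4\nu(Z)e^{-\Lambda}$. We may then apply (6). Since $\|w_t(z)\|^2\le\frac12$, (8) shows that replacing $\mathcal G_t(S+z)$ by $\mathcal G_t(S)$ changes it by at most $2M\nu(Z)e^{-\Lambda}$. With $\mu_t=\sum_z\nu(z)v_t(z)$, we obtain
$$\big|\mathbb E[(A_t-\mu_t)h(A_t)-h'(A_t);\mathcal G_t]\big|\le6M\nu(Z)e^{-\Lambda}. \tag{9}$$

**Step 4: Telescoping.** Fix a set of complete transcripts. Let $\Psi_t$ be its probability when the first $t$ answers are $A_1,\dots,A_t$ and the later answers have independent Gaussian noise. Apply (9) to the solution of Stein's equation for $\Psi_t$ as a function of $A_t$, and use (8):
$$\big|\mathbb E[\Psi_t;\mathcal G_t]-\mathbb E[\Psi_{t-1};\mathcal G_{t-1}]\big|\le(6\nu(Z)+1)Me^{-\Lambda}.$$
Summing over $t$ proves the theorem. ∎

### C.3 Proof of Theorem 2

We analyze checks, controllers, readers and trackers in turn.

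Given a process that makes checks, its *ideal version* forwards every check and clips each reading to $[d-a,d+a]$. Call a check *near* if $|d|>\theta-3a$.

**Lemma 6 (checks).** Suppose that a process makes polynomially many checks. Assume that each reading uses fresh randomness and is within $a$ of $d$ w.h.p. Assume that the screens are within $a$ of $d$ w.h.p. whenever the sequence of checks is independent of their randomness. Then the process can be coupled with its ideal version so that, w.h.p., the outcomes coincide and the following hold.

(a) A check that does not fire has $|d|\le o+(\Lambda+5)a$. A check that fires has $|\tilde d-d|\le a$ and $\operatorname{sign}(\tilde d)\,d>o+3a$.

(b) Every forwarded check is near.

(c) Fix polynomially many families of checks, with membership decided before $E$ is drawn. No family has $55\Lambda$ consecutive near checks without a firing.

Moreover, in the ideal version, given the past and that a check is near, it fires with probability at least $e^{-4}$.

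*Proof.* Give both versions the same thresholds, the same randomness for each potential reading, and the same outside randomness. Run the screens alongside the ideal version without using their outputs. That version is independent of them. Hence, w.h.p., every screen value and unclipped reading is within $a$ of $d$, and every $E$ is at most $\Lambda$. On this event,
$$|\tilde d|>\theta\ \Longrightarrow\ |\hat d|>\theta-2a\ \Longrightarrow\ |d|>\theta-3a .$$
Screening therefore suppresses no firing, and the versions agree by induction. This proves (b). Part (a) follows from $o+4a\le\theta\le o+(\Lambda+4)a$.

Nearness is an event $\{E>E_0\}$ with $E_0$ determined by the past. If $E>E_0+4$, then $|d|>\theta+a$ and the ideal check fires. This proves the last assertion. Part (c) follows from $(1-e^{-4})^{55\Lambda}\le e^{-\Lambda}$ and a union bound. ∎

**Lemma 7 (controller).** For any adaptive caller making polynomially many calls with polynomial floors, the following hold w.h.p. After every call,
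$$\sum_jr_js_j/\rho_j\le\Lambda^4. \tag{10}$$
At all times, both $\sum_j\rho_j$ and the expenditure are
$$\lesssim1+\sum_j\max\phi_j+m'\max\|s\|_1 .$$
The maxima are over calls so far, and $m'$ counts the errors that have received a positive score.

*Proof.* Before clipping, either estimate is a Poisson count multiplied by $\vartheta/(H\rho^2)\le1/H$. If its mean is at most $\Lambda+6$, Bernstein's inequality makes it accurate within $1$ w.h.p. For larger means, the clipped estimate is accurate by stochastic monotonicity. Thus Lemma 6 applies.

A set $D$ whose check does not fire contributes at most $\Lambda+5$ to (10), and there are at most $\Lambda^2$ such sets. Since rates are processed in increasing order, every other item ends with $\rho_j>\|s\|_1$ or $s_j\le\rho_j/N$. These items contribute at most $2$. This proves (10).

A firing implies $(\vartheta/\rho)\sum_Dr_j\ge1$. It therefore increases the sum of the rates by
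$$\rho|D|\le2\rho\|s\|_1/\vartheta\le2\|s\|_1\sum_{j\in D}r_j .$$
Each error has its rate doubled at most $\Lambda$ times. The initial rates sum to at most $1$, and the floors add at most $2\sum_j\max\phi_j$. This bounds $\sum_j\rho_j$.

At a given rate, an item belongs to at most $55\Lambda$ forwarded checks, by Lemma 6(b) and (c), because a firing moves it to the next rate. The expenditure is therefore $\lesssim\sum_j\rho_j$. ∎

**Lemma 8 (reader).** Whatever answers the simulator gives, w.h.p. the functions (5) satisfy (4), and the reader's expenditure is at all times
$$\lesssim1+\sum_j\Big(\sum_lu^l(j)^2\Big)^{1/2}+m'\Big\|\sum_lu^l(u^l)^\top\Big\| .$$
Here $m'$ counts the errors in the supports of the $u^l$.

*Proof.* Fix a dyadic interval $I$. Let $Y$ and $Y'$ be the values of $\mathrm{Id}+\sum_jr_jz_jz_j^\top/\rho_j$ before and after one repetition. Rates only increase, so $Y'\preceq Y$. Apply Bernstein's inequality to $Y^{-1/2}(G-Y)Y^{-1/2}$, with $R=V=1/H$. It gives, w.h.p.,
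$$e^{-1/\Lambda}Y\preceq G\preceq e^{1/\Lambda}Y .$$
If $0\preceq U\preceq U'$, then $\operatorname{tr}U^\Lambda\le\operatorname{tr}(U(U')^{\Lambda-1})$. This follows by applying Jensen's inequality to the diagonal of $(U')^{\Lambda-1}$ in an eigenbasis of $U$. Together with (10), it gives
$$\operatorname{tr}(Y')^\Lambda\le e\operatorname{tr}(Y'G^{\Lambda-1})\le e(1+\Lambda^4)\operatorname{tr}G^{\Lambda-1}\le B\operatorname{tr}Y^{\Lambda-1},$$
where $B=e^2(1+\Lambda^4)$. By the power mean inequality, $\Phi(Y)=\log\big(\operatorname{tr}Y^\Lambda/(|I|B^\Lambda)\big)$ satisfies
$$\Phi(Y')\le(1-1/\Lambda)\Phi(Y).$$
Initially $\Phi\le\Lambda^2$, so after $\Lambda^2$ repetitions $\Phi\le1$. Consequently,
$$\Big\|\sum_j\frac{r_jz_jz_j^\top}{\rho_j^{\max I}}\Big\|\le e^2B. \tag{11}$$

For fixed $(j,\rho)$, the times $l$ with $\rho^l_j=\rho$ form an interval. Split it into at most $2\Lambda$ dyadic intervals $I$. Each has $\rho_j^{\max I}=\rho$, and each time lies in at most $\Lambda$ completed dyadic intervals. For a unit vector $\chi$, Cauchy–Schwarz and (11) give
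$$\sum_z\nu(z)\langle\chi,v(z)\rangle^2\le\frac{2\Lambda}{\sigma^2H}\sum_I\sum_j\frac{r_j\big(\sum_{l\in I}\chi_lu^l(j)\big)^2}{\rho_j^{\max I}}\le\frac{2e^2B\Lambda^2}{\sigma^2H}.$$
The floors give $\|v(z)\|^2\le(\sigma H)^{-2}$. Neither $B$ nor $\sigma$ depends on $H$, so (4) holds when $H$ is a large enough power of $\Lambda$.

Each call has $\|s\|_1\le\|\sum_jz_jz_j^\top\|\le\|\sum_lu^l(u^l)^\top\|$. Lemma 7 therefore bounds the controller's expenditure and $\sum_j\rho_j$. The simulator needs only counts at rates already reached, so it spends at most $2H\sum_j\rho_j$.

It remains to bound the fresh counts. For dyadic intervals of one length, the sum of $\|z_j\|^2/\phi_j$ is at most twice the current floor of $j$. Here we use $\sum_ix_i/\sqrt{x_1+\dots+x_i}\le2\sqrt{\sum_ix_i}$ for nonnegative $x_i$. Summing over items, lengths and repetitions finishes the proof. ∎

At a given time, let $N_p$ count the items that have ever been at level $p$, and let $m_p$ count the errors among them. Put $n_p=m\eta+pN_p$, so that
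$$m_p\zeta_p\le n_p. \tag{12}$$

**Lemma 9 (tracker).** Consider the ideal version of the trackers' checks. W.h.p., at all times and for each $p<1$:

(a) Each estimate has error at most $1/(4L)$.

(b) The number $F_0$ of firings at depth $0$ is at most $4\Lambda\sqrt K\,pm_p/b$.

(c) $\big\|\sum_{\text{near checks}}uu^\top\big\|\lesssim\zeta_p$.

(d) Both $\sum_j\max_{\text{all checks}}|u(j)|$ and $\sum_j\big(\sum_{\text{near checks}}u(j)^2\big)^{1/2}$ are $\lesssim n_p$.

*Proof.* (a) By Lemma 6(a), the errors at depths $i\ge1$ sum to at most $L(\Lambda+5)b$. The error at depth $0$ is at most $(L+1)(\Lambda+5)b$. The total is $1/(4L)$.

(b) At depth $0$, the value $d$ differs from $\langle x,r-\gamma\rangle$ by at most the offset. Each firing, with $s=\operatorname{sign}(\tilde d)$, thus has $s\langle x,r-\gamma\rangle\ge b$.

An item receives energy at most $2Kp^2$ during its stay at level $p$. Hence $\lambda^2\sum x_j^2\le1$, where sums without an index range over depth-0 firings. Let $\gamma^*$ be the current value of $\gamma$. From $\log(1+a)\ge a-a^2$ for $|a|\le\frac12$,
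$$\lambda\sum sx_j\le\Lambda+1+\log\gamma_j^*\le\Lambda+\gamma_j^* .$$
The updates also telescope: $\lambda\sum s\langle x,\gamma\rangle=\sum_j\gamma_j^*-Ne^{-\Lambda}$. Sum the displayed inequality over the $m_p$ errors and subtract this identity. We get
$$\lambda bF_0\le m_p\Lambda+Ne^{-\Lambda}.$$
Since $Ne^{-\Lambda}\le\lambda b/2$ and $F_0$ is an integer, (b) follows.

(c) Let $F_i$ count the firings at depth $i\ge1$, and let $d_{i-1}=\dim V_{i-1}$. Each firing halves the volume of the convex body. Consider the points of the initial cube whose first $d_{i-1}$ coordinates are within $b/N$ of those of $P_{i-1}r$. Since $\|u_i\|\le\sqrt N$, they satisfy $|\langle\bar u_i,w\rangle-\langle u_i,r\rangle|\le b$ at every check so far. By Lemma 6(a), none has been removed. Their relative volume is $2^{-\kappa d_{i-1}}$, so
$$F_i\le\kappa\dim V_{i-1}\le\kappa F_0. \tag{13}$$
The process $\exp(\dim V_i-F_i/(2\kappa))$ is a supermartingale. Thus, w.h.p. and at all times,
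$$\dim V_i\le\tfrac12\dim V_{i-1}+\Lambda\qquad(1\le i<L).$$
It follows that $\dim V_{L-1}\le1+2\Lambda$. By (13) and Lemma 6(c), depth $L$ has $\lesssim1$ near checks. By (3), their contribution to (c) is $\lesssim\zeta_p$.

Now fix a depth $i<L$ and write $U=uu^\top/(2C_1\zeta_p)\preceq\mathrm{Id}$. Given the past and nearness, the indicator $J$ of adoption has mean at least $q=e^{-4}/(4\kappa)$. Hence $\log\mathbb Ee^{-JU}\preceq-qU/2$. By Lieb's inequality,
$$\operatorname{tr}\exp\sum_{\text{near}}(q/2-J)U$$
is a supermartingale starting at $N$. W.h.p. it stays below $e^\Lambda$. The vectors adopted at one depth are orthogonal, so $\sum JU\preceq\mathrm{Id}$. Therefore $\sum_{\text{near}}U\preceq(2/q)(1+\Lambda)\mathrm{Id}$. Summing over depths proves (c).

(d) All vectors are supported on the $N_p$ items that have visited level $p$. By (b) and (12),
$$\sqrt{N_p\zeta_pF_0}\lesssim n_p. \tag{14}$$
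Let $P_0$ be the current projection and $\mathbf e_j$ the $j$th coordinate vector. On those items, every checked vector satisfies $|u(j)|\le p+\sqrt{2C_1\zeta_p}\,\|P_0\mathbf e_j\|$. Also
$$\sum_j\|P_0\mathbf e_j\|\le\sqrt{N_p\dim V_0}\le\sqrt{N_pF_0}.$$
With (14), this proves the first bound.

If $F_0\ge1$, there are $\lesssim F_0$ near checks, by (13) and Lemma 6(c). Cauchy–Schwarz, (3) and (14) then give the second bound. If $F_0=0$, all subspaces are zero. There are then at most $55\Lambda$ near checks, each with $\|u\|_\infty\le p$, so the second sum is at most $pN_p\sqrt{55\Lambda}$. ∎

We can now prove the theorem. The first three steps concern one uninterrupted run.

**Step 1: Coverage.** Replace the simulators, one at a time, by independent Gaussian answers. For each simulator, regard the rest of the system, including the labels and the developer, as its client. For the analysis, stop this client just before it would violate (4). Lemma 8 shows that w.h.p. this never happens. By Theorem 1, the original and modified systems can be coupled to agree w.h.p., including their expenditures.

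After the replacement, each reading is $d+\sigma\xi$ with fresh standard normal $\xi$. It is within $b$ of $d$ w.h.p.

Suppose that the checks are independent of a screen's randomness. Then its vectors and rates are independent of its counts $n_{j,\rho}$. By (10), its estimator has variance at most $\Lambda^4/H$, and the floors bound its jumps by $1/H$. Bernstein's inequality makes it accurate within $b$ w.h.p.

Lemma 6 therefore applies jointly to all trackers, and the conclusions of Lemma 9 hold w.h.p. for the actual run. The trackers contribute error at most $1/4$. The set $A$ contributes at most $\frac12\sum_A|f_j|\le3/4$. Every answer is within $1$ of $\langle f,r\rangle$.

**Step 2: The levels.** Let $\pi$ be any vector that is $\eta$-feasible for the requests so far. Put $W=\sum_ppN_p$, including level $1$. The initial levels contribute at most $1$ to $W$.

Consider an occasion on which line 1 of Algorithm 1 moves items. Call $j\in A$ *covered* if $\pi_j\ge\min\{1,|f_j|\}$. By (1), the sum of $\min\{1,|f_j|\}$ is at most $1$ over uncovered items and at least $1/2$ over covered ones. The sum of all new levels is therefore at most six times the sum over covered items. The levels that item $j$ receives while covered are distinct powers of two, each at most $2\pi_j$. So line 1 contributes at most $24\sum_j\pi_j$ to $W$.

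Next consider charges at level $p$. By (2), at least half the energy of a charge in line 2 falls on items with $\pi_j>p$. These charges thus have total energy at most $4Kp^2\,\#\{j:\pi_j>p\}$. Charges in line 4 have total energy at most $2C_1\zeta_pF_0$. Each promotion uses energy at least $Kp^2$ and adds $2p$ to $W$. By Lemma 9(b) and the choice of $K$, promotions from level $p$ add at most
$$8p\,\#\{j:\pi_j>p\}+\tfrac12m_p\zeta_p .$$
Summing over $p$ and using (12),
$$W\le1+40\sum_j\pi_j+\tfrac12Lm\eta+\tfrac12W .$$
Hence $W\lesssim1+m\eta+\sum_j\pi_j$.

**Step 3: The labels.** By Lemmas 7 and 9(d), with (3) and (12), the screen at level $p$ spends $\lesssim1+n_p$. Forwarded checks are near, so Lemmas 8, 9(c) and 9(d) give the same bound for the reader. At most $W$ labels are bought at level $1$.

Each Poisson count is generated after its intensity has been determined. Thus
$$\exp\{\text{sum of counts}-(e-1)\cdot\text{expenditure}\}$$
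is a martingale. W.h.p. the sum of the counts is always at most twice the expenditure plus $\Lambda$. At all times, the run has therefore bought
$$\lesssim1+m\eta+\sum_j\pi_j \tag{15}$$
labels. The good event does not depend on $\pi$.

**Step 4: Choosing $\eta$.** There are at most $\Lambda^2$ runs. Each has fresh randomness, so its guarantee holds conditionally on everything before its start. The part that is executed is a prefix of an uninterrupted run. A union bound gives coverage and (15) for all runs.

Fix $t$ and a nearly optimal pair $(\eta,\pi)$ in Definition 2. Feasibility is preserved when $\eta$ increases or requests are removed, and (2) is automatic for $\eta\ge N$. Some grid value $\eta'$ therefore keeps $\pi$ feasible and has $m\eta'\le2m\eta+2$.

By (15), a run with parameter $\eta'$ and budget at least $\Lambda^c(1+\mathcal D_t)$ is not interrupted in the first $t$ rounds. The budgets up to the first such run sum to $\lesssim1+\mathcal D_t$. If there is no such run, then $N\lesssim1+\mathcal D_t$ and the bound is immediate. ∎

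### C.4 Proof of Theorem 3

Put $n=1+\mathrm{OPT}_t$ and take an evaluator from Definition 1 with cost at most $n$. We may assume that it never buys a label twice. Make it give up rather than buy more than $100n$ labels. Call an answer *wrong* if it differs from $\langle f,r\rangle$ by more than $1/2$. For each request and every $r$, the evaluator gives a wrong answer with probability at most $0.1$.

**Step 1: A prior matched to the evaluator.** For $w\in[0,\frac12]^N$, let $q_j(w)$ be the probability that label $j$ is bought when the $r_i$ are independent $\mathrm{Bernoulli}(w_i)$. This is continuous in $w$, and $\sum_jq_j(w)\le100n$.

If $m\ge1$, put $\eta=10^4n/m$. Brouwer's theorem gives a $w$ with
$$w_j=\min\{\tfrac12,\ q_j(w)/\eta\}\quad\text{for all }j.$$
Then $\sum_jw_j\le m/100$. If $m=0$, take $w=0$ and $\eta=N$.

In both cases, Markov's inequality shows that the evaluator gives up with probability at most $0.02$ under this prior. Write $q_j=q_j(w)$ and set $\pi_j=4q_j$. Then $m\eta+\sum_j\pi_j\le10400n$. It remains to prove (1) and (2) for each request $f$.

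**Step 2: Condition (1).** Suppose it fails. Among the indices in (1), choose a minimal set $A$ with $\sum_A|f_j|>1$. Then $\sum_A\min\{1,|f_j|\}\le2$, so $\sum_Aq_j\le1/2$. With probability at least $0.48$, the evaluator answers without buying a label in $A$.

Modify $r$ on $A$ to maximize or minimize $\langle f,r\rangle$, obtaining $r^+$ and $r^-$. The two values differ by more than $1$. On the event above, the evaluator gives the same answer on $r^+$ and $r^-$, and so is wrong on one of them. This has probability at most $0.2$, a contradiction.

**Step 3: Condition (2).** This is automatic if $m=0$, so assume $m\ge1$. By (1), the indices in (2) with $|f_j|>\pi_j$ contribute at most $p$. Let
$$A=\{j:0<|f_j|\le\pi_j\le p\},\qquad V=\sum_{j\in A}f_j^2w_j/q_j .$$
On $A$ we have $w_j/q_j\ge1/\max\{p,\eta\}$. It suffices to show $V\le1600^2$. Suppose not.

Put $\beta=1/(20\sqrt V)$. Define $w'_j=w_j+\beta f_jw_j/q_j$ on $A$, and $w_j'=w_j$ elsewhere. Then $|w_j'-w_j|\le w_j/2$, so the Bernoulli divergence satisfies $\mathrm{KL}(w_j\|w_j')\le8(w_j'-w_j)^2/w_j$.

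Let the transcript $T$ consist of the evaluator's randomness and the labels it buys. By the chain rule, the divergence between its laws under $w$ and $w'$ is
$$\sum_{j\in A}q_j\,\mathrm{KL}(w_j\|w_j')\le8\beta^2V=0.02 .$$
Their total variation distance is at most $0.1$.

Couple the priors by $r_j=\mathbf 1\{U_j\le w_j\}$ and $r'_j=\mathbf 1\{U_j\le w'_j\}$, with independent uniform $U_j$. Run the evaluator on $r$, and let $S$ be the set it labels. Let $r''$ equal $r$ on $S$ and $r'$ elsewhere.

Given $T$, the coordinates of $r''$ outside $S$ are independent with parameters $w'_j$. Thus $(T,r'')$ is within total variation distance $0.1$ of the transcript and error vector under the prior $w'$. The answer is wrong for $r''$ with probability at most $0.2$. Adding the probabilities of giving up and of being wrong for $r$, we get
$$\mathbb P(\Delta>1)\le0.32,\qquad\Delta=\sum_{j\in A\setminus S}f_j(r'_j-r_j).$$

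Given $T$, however, $\Delta$ is a sum of independent variables in $[0,1]$, with mean
$$\bar\Delta=\beta\sum_{j\in A\setminus S}f_j^2w_j/q_j$$
and variance at most $\bar\Delta$. Since $q_j\le1/4$ on $A$, the nonnegative variable $\beta V-\bar\Delta$ has mean at most $\beta V/4$. So $\bar\Delta\ge\beta V/2\ge40$ with probability at least $1/2$. On that event, Chebyshev's inequality gives $\mathbb P(\Delta>1\mid T)\ge0.9$. Hence $\mathbb P(\Delta>1)\ge0.45$, a contradiction. ∎

### C.5 Proof of Theorem 5

Draw $y$ uniformly. In each round, the *null developer* submits $\ell(j,y_j)=s_j(2y_j-1)$. Here $s_j$ is a fresh uniform sign on unlabeled items and zero elsewhere. We may assume that the evaluator buys at most $N/20$ labels in expectation against this developer. Then, with probability at least $0.9$, at least half the items are unlabeled when round $t$ starts.

The *$t$th alternative developer* differs only in round $t$, when each nonzero $s_j$ agrees with $2y_j-1$ with probability $\frac12+4\epsilon$. The evaluator's view on receiving that request has the same law under both developers. Each new label then reveals an independent sign $s_j(2y_j-1)$, with mean $0$ under the null and $8\epsilon$ under the alternative.

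Given that view, the risk is within $\epsilon/2$ of its mean with probability at least $0.99$, by Chebyshev's inequality. Coverage therefore makes $\mathbb P(\hat R_t>2\epsilon)$ at most $0.11$ under the null and at least $0.79$ under the alternative.

Each new label contributes $O(\epsilon^2)$ to the divergence between these laws. By Pinsker's inequality, the evaluator buys $\Omega(\epsilon^{-2})$ labels in round $t$, in expectation under the null. Summing over $t$ and fixing a worst label vector proves the theorem. ∎

## D Limitations and discussion

The powers of the logarithm are large and have not been optimized. We report no experiments and make no claim about running time or about savings on present-day benchmarks.

The guarantees concern pool risk. Passing to population risk needs a further argument, since adaptively chosen models depend on the pool. A purchased label must also determine the loss of every model on that item, which excludes separate human judgments of each generated output. Finally, the surrogate enters the benchmark through its predicted labels and its error count. We do not compare with evaluators that are additionally given calibrated error probabilities for each item.
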